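# The Critical Number of Hyperparameters in Likelihood-Based Training of Spatial Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging models are often trained by letting maximum likelihood choose the coordinates in which a stationary correlation function is evaluated. This work determines how many hyperparameters can be trained in this way before the likelihood ceases to exclude arbitrarily ill-conditioned correlation matrices. The setting is ordinary Kriging without nugget, with $n$ samples, $d$ learned coordinates and a correlation function of smoothness $\nu$. For fixed $d$ and $\nu>1$, *the critical number is of order* $\sqrt{\min\{n,\nu\}}+1/(\nu-1)$. Below a $d$-dependent multiple of this number, every piecewise polynomial model penalizes ill-conditioning for almost all responses. From eight times this number up to $n$, a linear spline warping has unbounded likelihood for all sites and all distinct responses. For the Matérn 5/2 function, six hyperparameters already have this effect at every $n\ge6$. For $\nu\le1$ and distinct responses, no number is too large. For the Gaussian function with $p$ hyperparameters and $n\ge2^{d+9}p^2$, a quantitative result is obtained as well: if bounded responses receive Gaussian perturbations of size $\varepsilon$, then, for fixed model complexity and arbitrary sites, the condition number at any global optimum that beats white noise is polynomial in $n/\varepsilon$ with high probability. The key step is a doubling inequality for Gaussian correlation determinants.

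## 1. Introduction

Kriging is a standard interpolation method in geostatistics and computer experiments [1, 2]. Its correlation function is seldom applied to the raw inputs. These are first transformed by distance weights, a spatial deformation [3], a warping [4] or a neural network [5], and the parameters of the transformation are estimated from the data, commonly by maximum likelihood. Such training presupposes that the likelihood does not reward a degenerating correlation matrix.

This presupposition has mainly been examined for length scales. Ababou et al. [6] find ill-conditioned matrices at likelihood optima. Zimmermann [7] bounds the likelihood in terms of the condition number as the distance weights tend to zero, under nondegeneracy assumptions on eigenvalues and data, and concludes that optimally trained models cannot be arbitrarily ill-conditioned. Kok [8] gives examples with the Gaussian function in which the likelihood keeps improving in that limit. The eigenvalue asymptotics at fixed sites are worked out in [9, 10]. Gu et al. [11] construct priors that keep range estimates away from singular matrices. Karvonen and Oates [12] show, for Sobolev kernels with fixed variance, that the estimated length scale is infinite exactly when the data are a constant shift of the prior mean. Large-sample results for the Gaussian length scale in one variable appear in [13], and Scott [14] reports optima that double precision cannot resolve. For richer transformations, the closest work is that of Ober et al. [15]. They demonstrate by experiment that overparameterized deep kernels overfit by correlating the samples too strongly, in contrast to models with a handful of hyperparameters. Thresholds for bounded likelihoods are known for linear concentration models with repeated samples [16], but these do not apply to a single realization of a warped process.

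In this paper, the boundary between the two regimes is located up to factors that depend only on the number of learned coordinates. The setting is ordinary Kriging without nugget, and the worst case is taken over piecewise polynomial transformations with $p$ parameters. *For infinitely smooth correlation functions, the principle of [7] holds for almost all responses up to $p$ of order $\sqrt n$, and it can fail beyond. For each finite smoothness $\nu>1$, it can fail with a number of parameters that does not depend on $n$. For $\nu\le1$ and distinct responses, it never fails.* Below the threshold, the Gaussian function also admits a bound on the trained condition number that is uniform in the sites and polynomial in $n$. This bound is a smoothed analysis in the sense of [17].

Section 2 fixes the setting. Section 3 states the main theorems and proves their positive assertions. Section 4 constructs the models for which training fails.

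## 2. Learned Coordinates in a Nutshell

Let $x^1,\dots,x^n\in\mathbb R^m$, $n\ge2$, be distinct sites with responses $Y=(y_1,\dots,y_n)^T$. A *model* is a family of maps $g_\theta:\mathbb R^m\to\mathbb R^d$, $\theta\in\Theta\subseteq\mathbb R^p$. For a stationary correlation function $r$ on $\mathbb R^d$, put

$$u^i=g_\theta(x^i),\qquad R(\theta)=\big(r(u^i-u^j)\big)_{i,j}.$$

A parameter is *admissible* if the $u^i$ are distinct, and only such parameters are considered. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $R(\theta)$, so that $1\le\lambda_1\le n$, and set

$$\operatorname{cond}(R)=\lambda_1/\lambda_n,\qquad q=\min\Big\{1,\min_{i\ne j}\|u^i-u^j\|\Big\}.$$

After the constant mean and the variance have been optimized, training amounts to *minimizing*

$$\mathrm{ML}(\theta)=\big(\sigma^2(\theta)\big)^n\det R(\theta),$$

where

$$n\sigma^2(\theta)=\min_{\beta}\,(Y-\beta\mathbf 1)^TR^{-1}(Y-\beta\mathbf 1)=\max_{0\ne c\perp\mathbf 1}\frac{\langle c,Y\rangle^2}{c^TRc}.\tag{2.1}$$

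Let $s_Y^2=n^{-1}\sum_i(y_i-\bar y)^2$. White noise, $R=I$, has the value $s_Y^{2n}$, and in general

$$s_Y^2/\operatorname{cond}(R)\le \mathrm{ML}^{1/n}\le s_Y^2\operatorname{cond}(R).\tag{2.2}$$

**Convention 1.** We assume $r(h)=\int e^{i\langle\omega,h\rangle}S(\omega)\,d\omega$ for an even probability density $S$. The function $r$ has *smoothness* $\nu\in(0,\infty)$ if $S$ lies between two positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$. It has *smoothness* $\infty$ if all moments of $S$ are finite and $S$ has a positive lower bound on some ball.

The Matérn function of order $\nu$ has smoothness $\nu$. The Gaussian and rational quadratic functions have smoothness $\infty$.

**Convention 2.** A model is *piecewise polynomial of type* $(M,D)$, with $M,D\ge1$, if $\Theta$ is a union of $M$ sets on each of which $\theta\mapsto(u^1,\dots,u^n)$ agrees with a polynomial map of degree at most $D$.

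Length scales, anisotropy matrices and splines with fixed knots have type $(1,1)$ when the entries of the linear transformation serve as parameters. Rectifier (ReLU) networks are treated in Appendix A.

A model is called *self-conditioning* for $Y$ if there are $c,\gamma>0$ with

$$\mathrm{ML}(\theta)\ge c\operatorname{cond}(R(\theta))^\gamma\quad\text{for all admissible }\theta.$$

The likelihood is then bounded, and its optimum over the closure of the model's correlation matrices is approached only through uniformly well-conditioned matrices. A model *collapses* for $Y$ if $\inf\mathrm{ML}=0$, that is, if the likelihood is unbounded. For nonconstant $Y$, (2.2) shows that the condition number then diverges along every optimizing sequence.

We write $A\preceq B$ if $B-A$ is positive semidefinite, $A\circ B$ for the entrywise product, and $A[J]$ for a principal submatrix. The matrix theorems of Schur, Oppenheim, Fischer, Courant–Fischer and Cauchy can be found in [18].

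## 3. The Likelihood versus the Condition Number—How Many Hyperparameters Are Too Many: Part I

For $1<\nu\le\infty$, define

$$N=\min\{n,\nu\},\qquad p_*=\sqrt N+\frac1{\nu-1}.$$

**Theorem 3.1.** *Let $r$ have smoothness $\nu$, and let the sites be arbitrary.*

1. *If $\nu\le1$, then every model is self-conditioning for every $Y$ with distinct entries.*
2. *If $\nu>1$ and $p\le2^{-6-d/2}p_*$, then every piecewise polynomial model with $p$ parameters is self-conditioning for Lebesgue-almost every $Y$.*
3. *If $\nu>1$ and $8p_*\le p\le n$, then there is a model with $p$ parameters, linear in $\theta$, that collapses for every $Y$ with distinct entries.*

**Theorem 3.2.** *Let $r(h)=\exp(-\|h\|^2)$. Consider arbitrary sites and a model of type $(M,D)$ with $n\ge2^{d+9}p^2$. Let $Y=Y_0+\varepsilon Z$, where $\|Y_0\|_\infty\le1$, $0<\varepsilon\le1$, and $Z$ is standard normal in $\mathbb R^n$. For $0<\delta<1$, put*

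$$X=\frac{nDM^{1/p}}{\varepsilon\delta}.$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$, all admissible $\theta$ satisfy*

$$X^{-C}\operatorname{cond}(R(\theta))^{1/(2^{d+8}p)}\le\mathrm{ML}(\theta)^{1/n}\le X^{C}\operatorname{cond}(R(\theta)).\tag{3.1}$$

*On the same event, every $\theta$ that is at least as likely as white noise satisfies*

$$\operatorname{cond}(R(\theta))\le X^{2^{d+9}Cp}.\tag{3.2}$$

**Remark 3.3.** (1) The critical number is not monotone in the smoothness. It is infinite for $\nu\le1$, bounded in $n$ for each finite $\nu>1$, and of order $\sqrt n$ for $\nu=\infty$.

(2) The isotropic model has $p=M=D=1$. Like all models closed under dilation of the coordinates, it has white noise as a limit, so (3.2) applies to every global optimum. No separation of the sites is needed. In contrast, at a fixed length scale on a bounded domain, the condition number grows at least like $\exp(cn^{1/d})$; see [19].

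(3) Since $n\ge2^{d+8}p$, (3.1) contains a bound $c_1\operatorname{cond}(R)\le\mathrm{ML}$ of the form given in [7]. Here it holds on the whole parameter set, without assumptions on the eigenvalues. Some responses have to be excluded, as [8, 12] illustrate.

(4) The constants are exponential in $d$, and whether they can be made polynomial is left open. Part 3 of Theorem 3.1 concerns the worst model with $p$ parameters, and particular models may tolerate more. Nuggets and nonconstant regression are not treated.

The proofs are divided into four lemmas. The first reduces the problem to mixtures of Gaussians. The next two describe the spectrum of $R$ for arbitrary points. The last shows that $p$ parameters cannot hide the responses from $4p$ small eigenvalues at once.

**Lemma 3.4.** *Let $r$ and $\tilde r$ have the same smoothness, or let both have smoothness greater than $n-1$. Then $cR\preceq\tilde R\preceq CR$ for all configurations of $n$ points, with $c,C>0$ depending only on $r$, $\tilde r$ and $n$.*

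*Proof.* For $f(\omega)=\sum_jc_je^{i\langle\omega,u^j\rangle}$, we have

$$c^TRc=\int|f|^2S\,d\omega.\tag{3.3}$$

This settles the case of equal finite smoothness. Otherwise, choose a ball $B$ on which $\tilde S$ has a positive lower bound. By Appendix B,

$$|f(\omega)|^2\le C(1+\|\omega\|)^{2n-2}\int_B|f|^2.$$

Since $S$ has a finite moment of order $2n-2$, integration gives $c^TRc\le C'c^T\tilde Rc$. Now exchange the roles of $r$ and $\tilde r$. ∎

Such a replacement changes $\mathrm{ML}$ and $\operatorname{cond}(R)$ by bounded factors only. We may therefore work with

$$r_\nu(h)=\sum_{l\ge0}w_l\exp(-4^l\|h\|^2),\qquad w_l=(1-4^{-\nu})4^{-l\nu},\tag{3.4}$$

where $r_\infty(h)=\exp(-\|h\|^2)$. The spectral density of $\exp(-a\|h\|^2)$ is $(4\pi a)^{-d/2}e^{-\|\omega\|^2/(4a)}$. For finite $\nu$, the sum of these densities is comparable to its term with $4^l\approx1+\|\omega\|^2$. Hence $r_\nu$ has smoothness $\nu$. From now on $r=r_\nu$, and

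$$G_a=\big(e^{-a\|u^i-u^j\|^2}\big)_{i,j},\qquad K=2^{d+1}.$$

**Lemma 3.5 (doubling inequality).** *For any $n$ points in $\mathbb R^d$, any $s>0$ and any integer $k\ge1$,*

$$\log\det(I+s^kG_1)\le k^{d+1}\log\det(I+sG_1).\tag{3.5}$$

*Consequently, if $t\ge0$ and at least $j$ eigenvalues of $G_1$ are at least $e^{-t}$, then*

$$\sum_i\big(t+\log\lambda_i(G_1)\big)_+\ge\frac{jt}{K}-n\log2.\tag{3.6}$$

*Proof.* We use the classical coherent states of Fock space [20]. Let $\mathcal F_a$ be the Hilbert space of entire functions on $\mathbb C^d$ with

$$\|f\|^2=(2a/\pi)^d\int_{\mathbb C^d}|f(z)|^2e^{-2a\|z\|^2}\,dz.$$

The unit vectors $\kappa^a_w(z)=\exp(2a\,z\cdot\bar w-a\|w\|^2)$, $w\in\mathbb C^d$, span a dense subspace and satisfy $\langle f,\kappa^a_w\rangle=f(w)e^{-a\|w\|^2}$. Hence every operator $H$ of finite rank obeys

$$\operatorname{tr}H=(2a/\pi)^d\int_{\mathbb C^d}\langle H\kappa^a_w,\kappa^a_w\rangle\,dw.\tag{3.7}$$

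Let $\Pi_{a,i}$ be the orthogonal projection onto $\kappa^a_{u^i}$, and put $T_a=\sum_i\Pi_{a,i}$. The vectors $\kappa^a_{u^i}$ have Gram matrix $G_a$, so $T_a$ and $G_a$ have the same nonzero eigenvalues.

Because $\langle\kappa^k_w,\kappa^k_v\rangle=\langle\kappa^1_w,\kappa^1_v\rangle^k$, the assignment $U\kappa^k_w=(\kappa^1_w)^{\otimes k}$ defines an isometry $U:\mathcal F_k\to\mathcal F_1^{\otimes k}$. Tensor products of positive operators are positive, so

$$I+s^kUT_kU^*=I+s^k\sum_i\Pi_{1,i}^{\otimes k}\preceq I+(sT_1)^{\otimes k}\preceq(I+sT_1)^{\otimes k}.$$

Put $H_a=\log(I+s^aT_a)$, which has finite rank. Operator monotonicity of the logarithm yields

$$UH_kU^*\preceq\sum_{l=1}^kI^{\otimes(l-1)}\otimes H_1\otimes I^{\otimes(k-l)}.$$

Evaluating both quadratic forms at $(\kappa^1_w)^{\otimes k}$ gives

$$\langle H_k\kappa^k_w,\kappa^k_w\rangle\le k\langle H_1\kappa^1_w,\kappa^1_w\rangle.$$

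By (3.7), $\operatorname{tr}H_k\le k^{d+1}\operatorname{tr}H_1$, that is,

$$\log\det(I+s^kG_k)\le k^{d+1}\log\det(I+sG_1).$$

Finally, $I+s^kG_k=(I+s^kG_1)\circ G_{k-1}$, and $G_{k-1}$ is positive semidefinite with unit diagonal. Oppenheim's inequality gives $\det(I+s^kG_k)\ge\det(I+s^kG_1)$, which proves (3.5).

For (3.6), take $k=2$ and $s=e^t$. The left side of (3.5) is then at least $jt$. On the right side, use $\log(1+x)\le(\log x)_++\log2$. ∎

**Lemma 3.6.** *Let $1\le k<n$ and $\mu=(q^2/(6k))^k$. For any distinct points,*

$$\lambda_n\ge\frac{\mu^2\lambda_{n-k}^2}{2^{d+4}n^3}.$$

*Proof.* Let $A$ be positive definite, $J$ an index set and $a\in\mathbb R^J$. The vector $g=A[\cdot,J]A[J]^{-1}a$ agrees with $a$ on $J$, and the Cauchy–Schwarz inequality gives

$$gg^T\preceq\big(a^TA[J]^{-1}a\big)A.\tag{3.8}$$

*Step 1.* Put $b=1/(3k)$. For $i\ne j$, (3.8) provides a vector $g$ with $g_i=1$, $g_j=0$ and

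$$gg^T\preceq(1-e^{-2bq^2})^{-1}G_b\preceq(3k/q^2)G_b.$$

Let $|J|=k+1$ and $i\in J$. Take the entrywise product of these inequalities over $j\in J\setminus\{i\}$ and restrict it to $J$. This gives $e_ie_i^T\preceq(3k/q^2)^kG_{1/3}[J]$. Summing over $i\in J$ and using $k+1\le2^k$, we obtain $G_{1/3}[J]\succeq\mu I$.

Write $R=G_{1/3}\circ R'$ with $R'=\sum_lw_lG_{4^l-1/3}$. Since $R'$ is positive semidefinite with unit diagonal, also $R[J]\succeq\mu I$.

*Step 2.* If $\lambda_n\ge\mu/4$, the lemma is immediate from $\lambda_{n-k}\le n$. Otherwise, let $c$ be a unit eigenvector for $\lambda_n$. Let $J$ index its $k+1$ entries of largest modulus, and put $\tau=\min_{i\in J}|c_i|$. The part of $c$ outside $J$ has norm at most $\sqrt n\,\tau$, so

$$\sqrt{\lambda_n}=\|R^{1/2}c\|\ge\sqrt\mu\,(1-\sqrt n\,\tau)-n\tau\ge\sqrt\mu-2n\tau.$$

Thus $\tau\ge\sqrt\mu/(4n)$. Extend each $a\in\mathbb R^J$ to a vector $g$ by (3.8), with $A=G_{1/3}$. Then $\|g\circ c\|\ge\tau\|a\|$ and

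$$(g\circ c)^TR'(g\circ c)=c^T(gg^T\circ R')c\le\mu^{-1}\|a\|^2\lambda_n.$$

The vectors $g\circ c$ form a space of dimension $k+1$. Therefore

$$\lambda_{n-k}(R')\le16n^2\lambda_n/\mu^2.\tag{3.9}$$

*Step 3.* For $a\ge1$, let $a'=a-1/3$ and define $a''$ by $1/a'+1/a''=2/a$. Then $0<a''\le2a$. For a unit vector $v$, Cauchy–Schwarz in (3.3) gives

$$(v^TG_av)^2\le(a'a''/a^2)^{d/2}(v^TG_{a'}v)(v^TG_{a''}v)\le2^dn\,v^TG_{a'}v.$$

By Jensen's inequality for the weights $w_l$, we get $(v^TRv)^2\le2^dn\,v^TR'v$. Hence $\lambda_{n-k}^2\le2^dn\,\lambda_{n-k}(R')$, and (3.9) completes the proof. ∎

For the next lemma and the proofs of the theorems, set

$$k=\min\{4p,n-1\},\qquad Q=Q(\theta)=\log\max\{n,\;q^{-2},\;\lambda_{n-k}^{-1}\}.$$

We need two known estimates. First, $\ell\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables realize at most

$$(8e\Delta\ell/p)^p\tag{3.10}$$

sign vectors in $\{-1,0,1\}^\ell$ [21, 22]. Second, the Taylor polynomial $E_b(x)=\sum_{i\le b}x^i/i!$ satisfies [23]

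$$0\le1/E_b(x)-e^{-x}\le2^{-b}\qquad(x\ge0).\tag{3.11}$$

**Lemma 3.7.** *Let $\nu>1$ and $C_\nu=\sum_l4^lw_l$, so that $C_\infty=1$. Let the model have type $(M,D)$, and let $Y$ and $X$ be as in Theorem 3.2, with no restriction on $n$. With probability at least $1-\delta$, we have $\|Y\|^2\le6n/\delta$ and*

$$\sigma^2(\theta)\ge C_\nu^{-1}X^{-C}\,Q^{-8}e^{Q}\quad\text{for all admissible }\theta,$$

*where $C$ is an absolute constant.*

*Proof.* The letter $C$ denotes absolute constants. Since $X\ge2$, constant factors can be absorbed into powers of $X$. Put $B=6n/\delta$. By Markov's inequality, $\|Y\|^2\le B$ fails with probability at most $\delta/3$.

*Close pairs.* By a union bound, all $|y_i-y_j|$, $i\ne j$, exceed $\varepsilon\delta/n^2$ except with probability $\delta/3$. Taking $c=e_i-e_j$ in (2.1) gives

$$n\sigma^2\ge\frac{(y_i-y_j)^2}{2-2r(u^i-u^j)}.\tag{3.12}$$

For a closest pair, $1-r(u^i-u^j)\le C_\nu q^2$. This proves the assertion whenever $e^Q$ equals $n$ or $q^{-2}$. That is always so if $k=n-1$, and we may assume $k=4p$ from now on.

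*Small eigenvalues.* Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp$. Put $z=W^TY$ and $A=W^TRW$, so that $n\sigma^2=z^TA^{-1}z$. For an integer $j\ge0$, define

$$\Theta_j=\{\theta\text{ admissible}:\lambda_{n-k}\le2^{-j}\},\qquad P(\theta)=(I+2^jA)^{-1}.$$

Then $n\sigma^2\ge2^jz^TPz$. On $\Theta_j$, interlacing shows that $P$ has at least $k$ eigenvalues of size at least $1/2$.

For $0<\gamma\le1$, we construct a $\gamma$-net of $P(\Theta_j)$ in the spectral norm. Let $b$ be the least integer with $2^jn2^{1-b}\le\gamma/8$, so that $b^2\le C(j+1)^2(n/\gamma)^{1/2}$. Replace $r$ by

$$\tilde r(h)=\sum_{l=0}^bw_l/E_b(4^l\|h\|^2).$$

By (3.11), $|\tilde r-r|\le2^{1-b}$. The resulting matrix $\tilde P$ therefore exists and satisfies $\|\tilde P\|\le2$ and $\|\tilde P-P\|\le\gamma/4$.

On each of the $M$ pieces, the entries of the approximate correlation matrix have the positive common denominator

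$$\prod_{i<i'}\prod_{l=0}^bE_b(4^l\|u^i-u^{i'}\|^2),$$

whose degree in $\theta$ is at most $2n^2b^2D$. By Cramer's rule, the entries of $\tilde P$ are quotients of polynomials of degree at most $2n^3b^2D$, again with a positive denominator.

Compare each entry with a grid of mesh $\gamma/(2n)$ covering $[-2,2]$. The outcome is determined by the signs of at most $10n^3/\gamma$ polynomials. If two parameters in one piece have the same signs, their matrices $\tilde P$ differ by at most $\gamma/2$, and their matrices $P$ by at most $\gamma$. By (3.10), $P(\Theta_j)$ thus contains a deterministic $\gamma$-net with at most

$$M\big(Cn^7D(j+1)^2\gamma^{-3/2}\big)^p$$

elements.

For a fixed element $P$ of the net, $z^TPz\le2\gamma B$ forces $4p$ orthonormal coordinates of $z$ to have modulus at most $2\sqrt{\gamma B}$. These coordinates are independent and normal with variance $\varepsilon^2$, so the probability of this is at most $(4\gamma B/\varepsilon^2)^{2p}$. The probability that it happens for some element of the net is at most

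$$\Big(CM^{1/p}n^7D(j+1)^2\gamma^{1/2}B^2\varepsilon^{-4}\Big)^p.$$

Choose $\gamma=\gamma_j=X^{-C_0}(j+1)^{-8}$ with a sufficiently large absolute constant $C_0$. The last probability is then at most $\delta/(6(j+1)^2)$, and its sum over $j$ is below $\delta/3$.

Outside the exceptional events, $\|z\|^2\le B$, and hence $z^TP(\theta)z\ge\gamma_jB$ for all $j$ and all $\theta\in\Theta_j$. If $e^Q=\lambda_{n-k}^{-1}$, choose $j$ with $2^j\le e^Q<2^{j+1}$. Then $n\sigma^2\ge2^j\gamma_jB$ and $j+1\le3Q$, which gives the assertion. ∎

We can now prove the positive results. Put $t_i=-\log\lambda_i$. Both proofs rest on the identity

$$nQ+\log\det R=\sum_i(Q-t_i)_+-\sum_i(t_i-Q)_+.\tag{3.13}$$

By the definition of $Q$, the last sum has at most $k$ nonzero terms.

If $n\ge2^{d+9}p^2$, then $k=4p$, $6k\le n$ and $2^{d+4}\le n$. Lemma 3.6 then gives $t_n\le2Q+4kQ+4Q$. Consequently,

$$\log\operatorname{cond}(R)\le23pQ,\qquad \frac{kQ}{K}+\sum_i(t_i-Q)_+\le k(4k+6)Q\le88p^2Q.\tag{3.14}$$

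*Proof of Theorem 3.2.* Here $R=G_1$. Apply (3.6) with $t=Q$ and $j=n-k$. Since $88p^2\le n/(2K)$, (3.13) and (3.14) yield

$$nQ+\log\det R\ge\frac{nQ}{2K}-n\log2.$$

On the event of Lemma 3.7, it follows that

$$\mathrm{ML}^{1/n}\ge\tfrac12X^{-C}Q^{-8}e^{Q/(2K)}.$$

Now $Q^8\le(32K)^8e^{Q/(4K)}$ and $32K\le n\le X$. After enlarging $C$, we obtain

$$\mathrm{ML}^{1/n}\ge X^{-C}e^{Q/(4K)}\ge X^{-C}\operatorname{cond}(R)^{1/(92Kp)}.$$

As $92K\le2^{d+8}$, this is the lower bound in (3.1). The upper bound follows from (2.2) and $s_Y^2\le6/\delta\le X^C$. Finally, $\mathrm{ML}^{1/n}\le s_Y^2$ together with the lower bound gives (3.2). ∎

*Proof of Theorem 3.1, parts 1 and 2.* Constants may now depend on everything except $\theta$.

For finite $\nu$, let $l\ge0$ be the least integer with $4^lq^2\ge\log(2n)$. Diagonal dominance gives $G_{4^l}\succeq I/2$. We thus recover the classical bound (compare [24])

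$$\lambda_n\ge w_l/2\ge c\,q^{2\nu}.\tag{3.15}$$

*Part 1.* For $\nu\le1$ and $0<\|h\|\le1$,

$$1-r_\nu(h)\le\sum_lw_l\min\{1,4^l\|h\|^2\}\le C\|h\|^{2\nu}\log(e/\|h\|).$$

Combining (3.12), (3.15) and $\det R\ge\lambda_n^{n-1}$ gives

$$\mathrm{ML}\ge c\,q^{-2\nu}\log(e/q)^{-n}\ge c'q^{-\nu}\ge c''\operatorname{cond}(R)^{1/2}.$$

*Part 2.* Apply Lemma 3.7 with $Y_0=0$ and $\varepsilon=1$, and let $\delta\to0$. For almost every $Y$, uniformly in $\theta$,

$$\log\mathrm{ML}\ge nQ+\log\det R-O(\log(2+Q)).\tag{3.16}$$

One of the two summands of $p_*$ is at least $p_*/2$. Hence at least one of the following cases applies.

*Case 1: $4p(\nu-1)<1$.* By (3.15), $t_n\le\nu Q+O(1)$. The first sum in (3.13) is at least $Q$, because $\lambda_1\ge1$. The second is at most $4p(\nu-1)Q+O(1)$. So the right side of (3.16) grows linearly in $Q$, while $\log\operatorname{cond}(R)\le\nu Q+O(1)$. The model is self-conditioning.

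*Case 2: $2^{d+9}p^2\le N$.* Let $n_0$ be the integer part of $\min\{n-k,\nu\}$, so that $n_0\ge N-k$. Let $V$ contain the $n_0$ leading orthonormal eigenvectors of $R$. Then $R\succeq e^{-Q}VV^T$.

By the Cauchy–Binet formula, some set $J$ of $n_0$ rows satisfies $\det(V_J)^2\ge2^{-n}$. All singular values of $V_J$ are at most one, so $R[J]\succeq2^{-n}e^{-Q}I$.

Since $\nu>n_0-1$, Lemma 3.4 shows that $R[J]$ and $G_1[J]$ are comparable. Apply (3.6) to $G_1[J]$ with $j=n_0$ and $t=Q+C$. The interlacing inequality $\lambda_i(R)\ge\lambda_i(R[J])$ then gives

$$\sum_i(Q-t_i)_+\ge\frac{(N-k)Q}{K}-O(1).$$

With (3.13), (3.14), (3.16) and $88p^2\le N/(2K)$, we conclude that

$$\log\mathrm{ML}\ge\frac{NQ}{2K}-O(\log(2+Q)).$$

As $\log\operatorname{cond}(R)\le23pQ$, the model is self-conditioning. ∎

## 4. How Many Hyperparameters Are Too Many: Part II

Choose any $a\in\mathbb R^m$ for which the numbers $\xi_i=\langle a,x^i\rangle$ are distinct, and relabel the samples so that $\xi_1<\dots<\xi_n$. For $2\le p\le n$, consider the linear spline warping

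$$g_\theta(x)=\sum_{j=1}^p\theta_j\big(\langle a,x\rangle-\xi_j\big)_+\,e_1\in\mathbb R^d,\qquad\theta\in\mathbb R^p.\tag{4.1}$$

This is a network with $p$ rectifier units in which only the output weights are trained.

**Proposition 4.1.** *Let $r$ have smoothness $\nu\in(1,\infty]$, and suppose that*

$$\sum_{j=0}^{p-2}\min\{j,\nu\}+\sum_{j=0}^{n-p}\min\{j/\nu,1\}>n.\tag{4.2}$$

*Then the model (4.1) collapses for every $Y$ with distinct entries.*

*Proof.* If $\nu=\infty$, Lemma 3.4 allows us to replace $r$ by $r_n$, and (4.2) remains valid. We may thus assume that $\nu$ is finite and $r=r_\nu$. All points lie on a line, where $r_\nu$ has a spectral density $S$ comparable to $(1+\omega^2)^{-\nu-1/2}$.

The $p$ slopes of the spline on $[\xi_1,\infty)$ can be prescribed freely. For small $\tau>0$, we can therefore arrange, up to a common translation, that

$$u^i=\tau y_i\quad(i<p),\qquad u^i=1+\tau^{1/\nu}(\xi_i-\xi_p)\quad(i\ge p).$$

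These points are distinct and form two clusters.

*The variance.* Choose a smooth function $\chi$, supported in $(-1/2,1/2)$, that equals one near zero. Choose a smooth, compactly supported function $\psi$ with $\psi(\xi_i-\xi_p)=y_i$ for $i\ge p$. For small $\tau$, the function

$$f(u)=\tau^{-1}u\chi(u)+\psi\big((u-1)/\tau^{1/\nu}\big)$$

satisfies $f(u^i)=y_i$ for all $i$. Fourier inversion and Cauchy–Schwarz in (3.3) give

$$\langle c,Y\rangle^2\le C\|f\|^2_{H^{\nu+1/2}}\;c^TRc.$$

For $0<h\le1$, we have $\|\psi(\cdot/h)\|^2_{H^{\nu+1/2}}\le h^{-2\nu}\|\psi\|^2_{H^{\nu+1/2}}$. Both terms of $f$ therefore have squared norm $O(\tau^{-2})$, and (2.1) gives $\sigma^2\le C\tau^{-2}$.

*The determinant.* Fix $0<\nu'<\nu$. Consider a cluster $hz_1,\dots,hz_L$ with fixed $z_i$, and let $0\le j<L$. The vectors $c$ with $\sum_ic_iz_i^l=0$ for all $l<j$ form a subspace of codimension at most $j$. For its unit vectors, Taylor's formula gives

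$$\Big|\sum_ic_ie^{i\omega hz_i}\Big|\le C\min\{1,|h\omega|^j\}\le C|h\omega|^{\min\{j,\nu'\}}.$$

Since $S$ has a finite moment of order $2\nu'$, the $(j+1)$th largest eigenvalue of the cluster's correlation matrix is at most $Ch^{2\min\{j,\nu'\}}$.

Apply this with $h=\tau$ to the first cluster and with $h=\tau^{1/\nu}$ to the second. By Fischer's inequality, $\det R$ is at most the product of the two cluster determinants. Hence $\mathrm{ML}\le C\tau^{2E}$ with

$$E=\sum_{j=0}^{p-2}\min\{j,\nu'\}+\frac1\nu\sum_{j=0}^{n-p}\min\{j,\nu'\}-n.$$

By (4.2), $E>0$ for $\nu'$ close to $\nu$. Let $\tau\to0$. ∎

*Proof of Theorem 3.1, part 3.* Put $\rho=p-3$, so that $\rho\ge5\sqrt N+8/(\nu-1)$. The first sum in (4.2) equals

$$p-2+\sum_{j=1}^{\rho}\min\{j,\nu-1\}\ \ge\ p-2+\tfrac12\rho\min\{\rho,\nu-1\}.$$

The second equals

$$n-p+1-\sum_{j=0}^{n-p}(1-j/\nu)_+\ \ge\ n-p-N.$$

It therefore suffices that $\rho\min\{\rho,\nu-1\}>2N+4$. Indeed, $\rho^2\ge25N>2N+4$, and for finite $\nu$ also $\rho(\nu-1)\ge5\nu+3>2N+4$. ∎

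For the most common correlation functions, (4.2) gives the values in Table 1. In the Matérn 5/2 case, for instance, the first sum is $8$ and the second is at least $n-6.8$.

**Table 1:** Numbers of hyperparameters for which (4.1) collapses, given distinct responses and $n\ge p$.

| Correlation function | Collapse occurs for |
|---|---|
| Exponential | no $p$ (Theorem 3.1, part 1) |
| Matérn 3/2 | $p\ge8$ |
| Matérn 5/2 | $p\ge6$ |
| Gaussian, rational quadratic | $(p-1)(p-2)>2n$ |

**Remark 4.2.** (1) The direction $a$ was essentially arbitrary. An unbounded likelihood is thus obtained by predictors that ignore all of the input except one arbitrary projection.

(2) If $y_1<\dots<y_{p-1}$, all slopes used in the proof are positive. Restricting (4.1) to monotone warpings therefore still leaves an open set of responses for which the model collapses.

(3) The mechanism is the excessive correlation observed in [15]. The proof shows that the responses need to be fitted on $p-1$ samples only. At finite smoothness, the remaining samples can be contracted until they nearly offset the growth of the variance. For the Gaussian function, Lemma 3.5 shows that a fixed fraction of this growth always remains.

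## Appendices

### A. On the Validity of Convention 2 for Rectifier Networks

**Lemma A.1.** *A feedforward rectifier network with $L$ layers, $p$ trainable weights and at most $p$ units has type $(M,L)$ with $M^{1/p}\le(8eLn)^L$.*

*Proof.* We use the layerwise counting argument of [25]. Fix the signs of the inputs of all units in the earlier layers at all sites. The inputs of the units in the next layer are then at most $np$ polynomials in $\theta$ of degree at most $L$. By (3.10), they realize at most $(8eLn)^p$ sign vectors. Multiply these counts over the layers. Once all signs are fixed, the outputs at the sites are polynomials of degree at most $L$. ∎

For a fixed architecture, the quantity $X$ in Theorem 3.2 is therefore polynomial in $n/(\varepsilon\delta)$.

### B. The Growth Estimate Used in Lemma 3.4

The following is an elementary form of Turán's lemma; see [26] for much stronger versions.

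**Lemma B.1.** *For every ball $B\subset\mathbb R^d$, there is a constant $C=C(n,d,B)$ such that every $f(\omega)=\sum_{l=1}^nc_le^{i\langle\omega,u^l\rangle}$, with $c_l\in\mathbb C$ and $u^l\in\mathbb R^d$, satisfies*

$$|f(\omega)|^2\le C(1+\|\omega\|)^{2n-2}\int_B|f|^2.$$

*Proof.* A sequence $a_j=\sum_{l=1}^nb_lz_l^j$ with $|z_l|=1$ satisfies

$$|a_L|\le(2L+1)^{n-1}\max_{0\le j<n}|a_j|\qquad(L\ge0).\tag{B.1}$$

This is clear for $n=1$. The general case follows by induction, since $a'_j=a_{j+1}-z_na_j$ has $n-1$ terms and $|a_L|\le|a_0|+\sum_{j<L}|a'_j|$.

Translations and dilations preserve the form of $f$, so we may take $B$ to be the unit ball. Let $L=\lceil2n(1+\|\omega\|)\rceil$. For $\|\eta\|\le1/2$, apply (B.1) to

$$a_j=f\big((1-j/L)\eta+(j/L)\omega\big),$$

so that $a_L=f(\omega)$. For $j<n$, the argument lies in $B$ and depends on $\eta$ with Jacobian at least $2^{-d}$. Square (B.1), bound the maximum by the sum, and integrate over $\eta$. ∎

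## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $p$, $d$ | Numbers of samples, hyperparameters and learned coordinates |
| $\nu$ | Smoothness of the correlation function |
| $(M,D)$ | Number of polynomial pieces and their degree |
| $R$, $G_a$ | Correlation matrix, Gaussian correlation matrix |
| $q$ | Separation of the transformed sites, capped at one |
| $N$, $K$ | $\min\{n,\nu\}$, $2^{d+1}$ |
| $\mathrm{ML}$ | Training objective, to be minimized |
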